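\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{Every Tournament Has a Unique Minimal Retentive Set\\ with Respect to the Uncovered Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a tournament solution $S$, a nonempty set of vertices is $S$-retentive if it contains whatever $S$ selects among the inneighbors of each of its members. Schwartz conjectured that for the tournament equilibrium set $\tau$, every tournament has a unique minimal retentive set. Uniqueness is known to fail for $\tau$ and for the Banks set, and to hold for the top cycle. We prove that it holds for the uncovered set $\UC$, and hence for every solution containing $\UC$. The result is sharp in two senses. Uniqueness fails for every refinement of $\UC$ with the strong superset property. Moreover, among the solutions between the Banks set and $\UC$ that are generated by hereditary classes of tournaments, it holds only for $\UC$. We also characterize the tournaments induced by minimal $\UC$-retentive sets. Finally, we settle three conjectures of Yang on directed domination graphs: all three are false for $\tau$, and all three are true for $\UC$-retentive sets.
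\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When a group compares alternatives in pairs by majority vote and no ties occur, the outcome is a tournament. A tournament need not have an alternative that beats all others, so the winners have to be chosen by a \emph{tournament solution}. One of the most basic solutions is the \emph{uncovered set} $\UC$ of Fishburn~\cite{Fishburn} and Miller~\cite{Miller}. It consists of the \emph{kings}, the alternatives that reach every other alternative in at most two steps. It is the coarsest Pareto-optimal rule that depends only on the majority relation~\cite{BGH}, and most solutions in the literature refine it~\cite{Handbook}.

Schwartz~\cite{Schwartz} proposed that a provisional choice $v$ should be replaced only by one of the \emph{best} alternatives that beat $v$. If a solution $S$ decides what ``best'' means, a nonempty set that such replacements never leave is called \emph{$S$-retentive}. The tournament equilibrium set $\tau$ is defined recursively as the union of the minimal $\tau$-retentive sets. Let us say that $S$ has the \emph{Schwartz property} if every tournament has exactly one minimal $S$-retentive set. For such a solution, the alternatives that recur under random replacements do not depend on the initial proposal. Schwartz's Conjecture asserts that $\tau$ has this property.

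The conjecture was disproved by Brandt et al.~\cite{Counter}, whose construction also shows that the Banks set lacks the Schwartz property. Brandt and Seedig~\cite{BS} then found a counterexample of size 24. Positive results come in two kinds. The first kind keeps $\tau$ and restricts the tournament. Yang~\cite{Yang} proved the conjecture for tournaments of size at most 14, and further classes are treated in~\cite{DT,MSY,Yang}. The second kind allows all tournaments and replaces $\tau$ by a coarser solution. Here Brandt, Brill, Fischer and Harrenstein~\cite{BBFH} proved the Schwartz property for the top cycle. The top cycle, however, is not Pareto-optimal. To our knowledge, no Pareto-optimal solution was known to have the Schwartz property. Since the property passes to coarser solutions, such a solution exists if and only if $\UC$ is one.

Our main result is that $\UC$ has the Schwartz property (Theorem~\ref{thm:unique}). In fact, we prove a stronger local statement. Call the kings of the subtournament induced by the inneighbors of $v$ the \emph{challengers} of $v$. Then for every vertex $v$, every $\UC$-retentive set contains $v$, a challenger of $v$, or a challenger of a challenger of $v$ (Theorem~\ref{thm:twostep}). The theorem of~\cite{BBFH} on the top cycle follows.

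We then show that there is little room below $\UC$. The Schwartz property fails as soon as $\UC$ is applied twice, and therefore it fails for every refinement of $\UC$ with the strong superset property (Theorem~\ref{thm:uctwo} and Corollary~\ref{cor:impossible}). Moreover, every hereditary class that contains the transitive tournaments generates a solution between the Banks set and $\UC$. In this family, $\UC$ is the only solution with the Schwartz property (Theorem~\ref{thm:dichotomy}).

Our starting point is the work of Yang~\cite{Yang}. He calls $u$ the \emph{captain} of $v$ if $u$ dominates $v$ and all other inneighbors of $v$, and he studies retentive sets through the digraph of captain arcs. By a theorem of Fisher et al.~\cite{FLMR}, this digraph has no two disjoint cycles. A captain is the only challenger of its vertex, so our main result extends this fact to vertices without captains. Yang asked which tournaments are induced by minimal retentive sets, and which pairs of them can occur together. For $\UC$ in place of $\tau$, Theorems~\ref{thm:char} and~\ref{thm:unique} answer both questions completely. He also made the following three conjectures about an arbitrary tournament $T$.
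\begin{enumerate}
\item[(Y1)] A minimal $\tau$-retentive set of size 3 is the only minimal $\tau$-retentive set of $T$.
\item[(Y2)] The vertex set of a directed cycle of captain arcs is the only minimal $\tau$-retentive set of $T$.
\item[(Y3)] Every captain belongs to a minimal $\tau$-retentive set of $T$.
\end{enumerate}
We disprove all three (Theorem~\ref{thm:yangfalse}), and we prove all three with $\UC$ in place of $\tau$ (Theorem~\ref{thm:yangtrue}). None of our proofs uses a computer.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Tournament.} A \emph{tournament} $T$ consists of a finite nonempty vertex set $V(T)$ and an asymmetric relation $\succ$ that compares every two distinct vertices. If $u\succ v$, then $u$ \emph{dominates} $v$. A vertex dominates a set if it dominates every member of the set; in particular, it does not belong to the set. We write $N^-(v)$ and $N^+(v)$ for the sets of inneighbors and outneighbors of $v$, and put $N^-[v]=N^-(v)\cup\{v\}$ and $N^+[v]=N^+(v)\cup\{v\}$. A \emph{source} is a vertex without inneighbors. The subtournament induced by $U$ is $T[U]$. The \emph{interval} of an arc $w\succ v$ is
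\[
I(w,v)=N^+[w]\cap N^-[v]=\{w,v\}\cup\{z\mid w\succ z\succ v\}.
\]

\textbf{Retentive Set.} A \emph{tournament solution} $S$ assigns to every tournament $T$ a nonempty set $S(T)\subseteq V(T)$. We abbreviate $S(T[U])$ to $S(U)$ and put $S(\emptyset)=\emptyset$. A solution $S'$ \emph{refines} $S$ if $S'(T)\subseteq S(T)$ for all $T$. A solution $S$ has the \emph{strong superset property} if $S(T)\subseteq U\subseteq V(T)$ implies $S(U)=S(T)$, and the \emph{weak superset property} if it implies $S(U)\subseteq S(T)$.

A nonempty set $R\subseteq V(T)$ is \emph{$S$-retentive} if $S(N^-(v))\subseteq R$ for all $v\in R$. Minimality refers to inclusion. The tournament equilibrium set $\tau(T)$ is the union of the minimal $\tau$-retentive sets of $T$. Two facts follow directly from the definition.
\begin{itemize}
\item A nonempty intersection of $S$-retentive sets is $S$-retentive. Hence $S$ has the Schwartz property if and only if no tournament has two disjoint $S$-retentive sets.
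\item If $S'$ refines $S$, then every $S$-retentive set is $S'$-retentive. Hence $S$ has the Schwartz property whenever $S'$ has it.
\end{itemize}

\textbf{Uncovered Set.} Let $u,w\in U\subseteq V(T)$. We say that $u$ \emph{covers} $w$ in $U$ if $u$ dominates $N^+[w]\cap U$. The set $\UC(U)$ consists of the vertices of $U$ that are not covered in $U$. Covering in $U$ is a strict partial order, so every covered vertex is covered by a member of $\UC(U)$.

\smallskip
\textbf{Challenge Graph.} The \emph{challengers} of $v$ are the members of $K(v)=\UC(N^-(v))$. The \emph{challenge graph} of $T$ has vertex set $V(T)$ and an arc from $u$ to $v$ whenever $u\in K(v)$. The corresponding graph for $\tau$ is studied in~\cite{LLL}. The $\UC$-retentive sets are the nonempty sets that no arc of the challenge graph enters. Such a set is minimal if and only if it induces a strongly connected subgraph of the challenge graph.

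A vertex $u$ is the \emph{captain} of $v$ if it is the source of $T[N^-(v)]$. Equivalently, $u\succ v$ and no vertex dominates $\{u,v\}$. In this case $K(v)=\{u\}$, and also $\tau(N^-(v))=\{u\}$~\cite[Lemma~4]{Yang}. The \emph{directed domination graph} of $T$ has an arc from $u$ to $v$ whenever $u$ is the captain of $v$. It is thus a subgraph of the challenge graph.

\begin{lemma}
\label{lem:interval}
Let $w\succ v$. If $w\notin K(v)$, then some challenger of $v$ dominates $I(w,v)$. In particular, if $R$ is a $\UC$-retentive set with $v\in R$ and $w\notin R$, then some vertex of $R$ dominates $I(w,v)$.
\end{lemma}
\begin{proof}
Some $u\in K(v)$ covers $w$ in $N^-(v)$. This vertex dominates $N^+[w]\cap N^-(v)$, and it also dominates $v$. The second statement follows since $K(v)\subseteq R$.
\end{proof}

\section{$\UC$-Retentive Tournaments}
\label{sec:one}

We call a tournament $H$ \emph{$\UC$-retentive} if some tournament has a minimal $\UC$-retentive set that induces a copy of $H$. This section answers the following question:

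``Which tournaments are $\UC$-retentive?''

We need the counterpart for $\UC$ of a lemma of Yang~\cite[Lemma~5]{Yang}.

\begin{lemma}
\label{lem:captain}
Let $R$ be a $\UC$-retentive set of $T$. If $u$ is the captain of $v$ in $T[R]$, then $u$ is the captain of $v$ in $T$.
\end{lemma}
\begin{proof}
Otherwise some $w\notin R$ dominates $\{u,v\}$. Then $\{u,v\}\subseteq I(w,v)$. By Lemma~\ref{lem:interval}, a vertex of $R$ dominates $\{u,v\}$; a contradiction.
\end{proof}

Let $H^\circ$ be the digraph obtained from $H$ as follows. For every vertex $v$ that has a captain in $H$, delete all arcs entering $v$ except the arc from its captain. The construction in the next proof adds vertices in order to create kings, an idea familiar from Reid~\cite{Reid}.

\begin{theorem}
\label{thm:char}
A tournament $H$ is $\UC$-retentive if and only if $H^\circ$ is strongly connected.
\end{theorem}
\begin{proof}
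$(\Rightarrow)$ Let $H=T[R]$, where $R$ is a minimal $\UC$-retentive set of $T$. The challenge graph of $T$ induces a strongly connected digraph on $R$. By Lemma~\ref{lem:captain}, this digraph is a spanning subgraph of $H^\circ$.

$(\Leftarrow)$ We extend $H$ to a tournament $T$. For every unordered pair $\{v,t\}$ that is dominated by some vertex of $H$, add a vertex $x_{vt}=x_{tv}$. It dominates $v$ and $t$ and is dominated by all other vertices of $H$. For two pairs with a common vertex, let $x_{vt}\succ x_{vt'}$ if and only if $t\succ t'$. The remaining arcs are arbitrary.

Let $v\in V(H)$. The new inneighbors of $v$ are the vertices $x_{vt}$. An outneighbor of $x_{vt}$ in $N^-(v)$ is either $t$ or a vertex $x_{vt'}$ with $t\succ t'$. Choose $q\in V(H)$ that dominates $\{v,t\}$. Then $q\succ x_{vt}$ and $q\succ t$. Moreover, $t\succ t'$ implies $t'\neq q$, and hence $q\succ x_{vt'}$. So $q$ covers $x_{vt}$ in $N^-(v)$. Therefore $V(H)$ is $\UC$-retentive in $T$.

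If $v$ has a captain $u$ in $H$, then $K(v)=\{u\}$ by Lemma~\ref{lem:captain}. Suppose that $v$ has no captain in $H$, and let $u\in V(H)$ dominate $v$. If $u\notin K(v)$, then $u$ is covered in $N^-(v)$ by some $p\in K(v)\subseteq V(H)$. As $p$ is not the captain of $v$ in $H$, the vertex $x_{vp}$ exists. It lies in $N^-(v)$ and satisfies $u\succ x_{vp}\succ p$; a contradiction. Thus the challenge graph of $T$ induces exactly $H^\circ$ on $V(H)$, and $V(H)$ is minimal.
\end{proof}

\section{Tournaments with Two $\UC$-Retentive Sets}
\label{sec:two}

We now turn to the main question:

``Can a tournament have two disjoint $\UC$-retentive sets?''

The idea of the proof is as follows. We fix a $\UC$-retentive set $R$ and take two outside vertices that have no challenger in $R$. The vertices of $R$ that distinguish them fall into two classes, and we show that these classes form a configuration which no finite tournament contains. So the two vertices have the same inneighbors in $R$. On the other hand, such a vertex always has a challenger whose inneighbors in $R$ are different.

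We begin with the forbidden configuration. The lemma is closely related to the theorem of Afek, Gafni and Linial~\cite{AGL} on kings in two tournaments. Sequences that alternate between two disjoint sets also appear in the uniqueness proofs of~\cite{BBFH,Dutta}.

\begin{lemma}
\label{lem:twoclass}
Let $X$ and $Y$ be disjoint vertex sets of a tournament such that

(1) for every $x\in X$, some vertex of $Y$ dominates $N^-[x]\cap X$; and

(2) for every $y\in Y$, some vertex of $X$ dominates $N^-[y]\cap Y$.

\noindent Then $X=Y=\emptyset$.
\end{lemma}
\begin{proof}
Assume that $X\cup Y\neq\emptyset$. Applying the two conditions in turn gives an infinite sequence $z_0,z_1,\dots$ that alternates between $X$ and $Y$ and satisfies
\begin{equation}
\label{eq:step}
j\equiv i \pmod 2\ \text{ and }\ z_j\in N^-[z_i]\quad\Longrightarrow\quad z_{i+1}\succ z_j .
\end{equation}
We show by induction on odd $d\geq 1$ that
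\[
z_{i+d}\succ z_i\quad\text{and}\quad z_i\succ z_{i+d+1}\qquad\text{for all } i\geq 0.
\]
The first relation for $d=1$ is~\eqref{eq:step} with $j=i$. Suppose that the first relation holds for $d$ and all $i$. If $z_{i+d+1}\in N^-[z_i]$, then~\eqref{eq:step} gives $z_{i+1}\succ z_{i+1+d}$, which contradicts the first relation. This proves the second relation for $d$. In particular $z_i\in N^-[z_{i+d+1}]$, so~\eqref{eq:step} gives $z_{i+d+2}\succ z_i$. This is the first relation for $d+2$.

By the second relation, $z_0,z_2,z_4,\dots$ are pairwise distinct. This is impossible in a finite tournament.
\end{proof}

Let $R$ be a $\UC$-retentive set. Every vertex $a\notin R$ partitions $R$ into
\[
R^+(a)=R\cap N^+(a)\qquad\text{and}\qquad R^-(a)=R\cap N^-(a).
\]
We call $a$ \emph{remote} from $R$ if $a\notin R$ and $K(a)\cap R=\emptyset$.

\begin{lemma}
\label{lem:remote}
Let $R$ be a $\UC$-retentive set and let $a$ be remote from $R$.

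(1) For every $v\in R^+(a)$, some vertex of $R$ dominates $N^-[v]\cap R^+(a)$.

(2) For all $b,v\in R^-(a)$ with $b\succ v$, some vertex of $R$ dominates $I(b,v)\cap R^-(a)$.
\end{lemma}
\begin{proof}
The set in (1) is contained in $I(a,v)$, so (1) follows from Lemma~\ref{lem:interval}.

For (2), let $J=I(b,v)\cap R^-(a)$. Then $v\in J\subseteq I(b,a)$. Since $b\in R$ and $a$ is remote, we have $b\notin K(a)$. By Lemma~\ref{lem:interval}, some $c\in K(a)$ dominates $J$. In particular $c\succ v$, and $J\subseteq I(c,v)$ because $J\subseteq N^-[v]$. Since $a$ is remote, $c\notin R$. A second application of Lemma~\ref{lem:interval}, now to the arc $c\succ v$, gives a vertex of $R$ that dominates $J$.
\end{proof}

The next lemma is the central step.

\begin{lemma}
\label{lem:same}
Let $R$ be a $\UC$-retentive set. If $a$ and $a'$ are both remote from $R$, then $R^-(a)=R^-(a')$.
\end{lemma}
\begin{proof}
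We have to show that the disjoint sets
\[
X=R^-(a)\cap R^+(a')\qquad\text{and}\qquad Y=R^+(a)\cap R^-(a')
\]
are empty. Exchanging $a$ and $a'$ exchanges $X$ and $Y$. So it suffices to verify Condition~(1) of Lemma~\ref{lem:twoclass}.

Let $x\in X$ and $L=N^-[x]\cap X$. By Lemma~\ref{lem:remote}(1), applied to $a'$, some $m\in R$ dominates $N^-[x]\cap R^+(a')$. This set contains $L$. Define
\[
M=\{\,b\in R\cap N^-[m] \mid b \text{ dominates } L\,\}.
\]
Then $m\in M$. Moreover, $M\subseteq N^-(x)$ because $x\in L$. We shall find a vertex of $Y$ in $M$.

\smallskip
\textbf{Claim 1.} $M\subseteq R^-(a')$.

A vertex $b\in M\cap R^+(a')$ would lie in $N^-[x]\cap R^+(a')$. Then $m\succ b$, which contradicts $b\in N^-[m]$.

\smallskip
\textbf{Claim 2.} $M\not\subseteq R^-(a)$.

Assume that $M\subseteq R^-(a)$. Choose $b\in M$ such that $P=N^+[b]\cap M$ is as large as possible. Since $b\in N^-[m]$, we have $m\in P$. Each of $L$ and $P$ is contained in $N^+[b]$, in $N^-[x]$ and in $R^-(a)$. Hence
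\[
L\cup P\subseteq I(b,x)\cap R^-(a).
\]
We have $b,x\in R^-(a)$ and $b\succ x$. By Lemma~\ref{lem:remote}(2), applied to $a$, some $u\in R$ dominates $L\cup P$. As $u$ dominates $L$ and $m$, it belongs to $M$. But $N^+[u]\cap M$ contains $P\cup\{u\}$, and $u\notin P$. This contradicts the choice of $b$.

\smallskip
By the two claims, $M$ contains a vertex of $R^+(a)\cap R^-(a')=Y$. This vertex dominates $L$, as required.
\end{proof}

We are ready to prove our main results.

\begin{theorem}
\label{thm:twostep}
Let $R$ be a $\UC$-retentive set of a tournament $T$, and let $a\in V(T)$. Then $R$ contains $a$, a challenger of $a$, or a challenger of a challenger of $a$.
\end{theorem}
\begin{proof}
We may assume that $a$ is remote from $R$. Some $b\in R$ dominates $a$. Indeed, take any $v\in R$. Either $v\succ a$, or Lemma~\ref{lem:interval} gives a vertex of $R$ that dominates $I(a,v)$, and hence $a$.

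Since $b\notin K(a)$, Lemma~\ref{lem:interval} gives $a'\in K(a)$ with $a'\succ b$. Since $a$ is remote, $a'\notin R$. Now $b\in R^-(a)\setminus R^-(a')$. By Lemma~\ref{lem:same}, $a'$ is not remote, so $a'$ has a challenger in $R$.
\end{proof}

\begin{theorem}
\label{thm:unique}
Every tournament has a unique minimal $\UC$-retentive set.
\end{theorem}
\begin{proof}
Let $R$ and $R'$ be $\UC$-retentive sets, and let $a\in R'$. Then $R'$ contains $a$, its challengers, and their challengers. By Theorem~\ref{thm:twostep}, $R\cap R'\neq\emptyset$.
\end{proof}

In graph-theoretic terms, the challenge graph has only one strong component without entering arcs. Equivalently, every tournament has a spanning out-tree in which the parent of each non-root vertex $v$ is a king of $T[N^-(v)]$. The following consequences are immediate.

\begin{corollary}
\label{cor:coarser}
(1) Every tournament solution that is refined by $\UC$ has the Schwartz property.

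(2) Schwartz's Conjecture holds in every tournament in which $\tau(N^-(v))=\UC(N^-(v))$ for all vertices $v$.
\end{corollary}

Part (1) contains the theorem of~\cite{BBFH} on the top cycle. Part (2) contains Yang's theorem~\cite{Yang} on locally transitive tournaments, where every vertex other than a source has a captain.

We denote the unique minimal $\UC$-retentive set of $T$ by $\rho(T)$. In the notation of~\cite{BBFH}, $\rho$ is the solution $\mathring{\UC}$.

\begin{theorem}
\label{thm:yangtrue}
Statements (Y1), (Y2) and (Y3) hold with $\UC$ in place of $\tau$.
\end{theorem}
\begin{proof}
The vertex set of a directed cycle of captain arcs is a minimal $\UC$-retentive set. So (Y1) and (Y2) follow from Theorem~\ref{thm:unique}.

For (Y3), let $u$ be the captain of $v$, let $R=\rho(T)$, and assume that $u\notin R$. Since $K(v)=\{u\}$, also $v\notin R$. Put $X=R^-(v)$ and $Y=R^-(u)$. Both sets are nonempty, as in the proof of Theorem~\ref{thm:twostep}. No vertex dominates $\{u,v\}$, so $X\subseteq R^+(u)$ and $Y\subseteq R^+(v)$. In particular, $X$ and $Y$ are disjoint.

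Let $x\in X$. By Lemma~\ref{lem:interval}, some vertex of $R$ dominates $I(u,x)$. This vertex dominates $u$, so it lies in $Y$, and it dominates $N^-[x]\cap X$. The same argument with the arcs $v\succ y$, for $y\in Y$, gives Condition~(2) of Lemma~\ref{lem:twoclass}. Hence $X=Y=\emptyset$; a contradiction.
\end{proof}

\begin{corollary}
\label{cor:rho}
The solution $\rho$ refines $\UC$, has the weak superset property, and can be computed in $O(n^4)$ time on tournaments of size $n$.
\end{corollary}
\begin{proof}
Let $u\succ v$. A vertex that covers $u$ in $V(T)$ dominates $v$, and so it covers $u$ in $N^-(v)$. Thus all challengers lie in $\UC(T)$. Hence $\UC(T)$ is $\UC$-retentive, and by uniqueness it contains $\rho(T)$.

Let $\rho(T)\subseteq U\subseteq V(T)$, and let $w\in U\setminus\rho(T)$ dominate $v\in\rho(T)$. The vertex given by Lemma~\ref{lem:interval} covers $w$ in $N^-(v)\cap U$. So $\rho(T)$ is $\UC$-retentive in $T[U]$, and by uniqueness it contains $\rho(U)$.

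Finally, each $K(v)$ can be computed in $O(n^3)$ time, and it remains to find the strong components of the challenge graph.
\end{proof}

\textbf{Remark.} For $\tau$, uniqueness would also have implied monotonicity, independence of unchosen alternatives and the strong superset property (see~\cite{Stable,LLL}). The solution $\rho$ has none of these three properties. Let $C=\{a,b,c,d,e\}$, where $b\succ c\succ d\succ b$, each of $b,c,d$ dominates $a$, $a\succ e$, and $e$ dominates $\{b,c,d\}$. Add vertices $x,y,z,s$ whose outneighbors in $C$ are $\{a,b\}$, $\{a,d\}$, $\{b,c,d\}$ and $\{e\}$, respectively. Let $x\succ y\succ z\succ s\succ x$, $z\succ x$ and $s\succ y$.

Then $K(b)=K(c)=K(d)=\{e\}$, $K(e)=\{a\}$, $K(a)=\{b,c,d,x\}$, $z\in K(x)$ and $y\in K(z)$. So $\rho$ selects $y$. After the arc $x\succ y$ is reversed, $K(a)=\{b,c,d\}$ and $\rho$ selects only $C$. This violates the first two properties. If instead $z$ and $s$ are deleted, $\rho$ selects $C\cup\{x\}$, and deleting the unchosen vertex $y$ reduces the choice to $C$.

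\section{Schwartz's Conjecture below the Uncovered Set}
\label{sec:below}

In this section we study how far Theorems~\ref{thm:unique} and~\ref{thm:yangtrue} extend to finer solutions. We use the following construction, which underlies the counterexample in~\cite{BS}.

Let $Q$ be a tournament whose vertices are partitioned into two classes. The \emph{double} of $Q$ consists of two disjoint copies $X=X_1\cup X_2$ and $Y=Y_1\cup Y_2$ of $Q$. For $i=1,2$, every vertex of $Y_i$ dominates $X_i$, and every vertex of $X_{3-i}$ dominates $Y_i$. The double has the following property.
\begin{enumerate}
\item[(D)] Let $Z\in\{X,Y\}$, $v\in Z_i$ and $W=N^-(v)\setminus Z$. Then every vertex of $W$ dominates $Z_i$, and every vertex of $Z_{3-i}$ dominates $W$.
\end{enumerate}

Write $\UC^2(T)=\UC(\UC(T))$. We show that the tournament of Brandt and Seedig~\cite{BS} is a counterexample already for $\UC^2$.

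\begin{table}[h]
\centering
\begin{tabular}{c|l|c|c|c|l}
$v$ & inneighbors of $v$ in $Q$ & $p$ & $r$ & $q$ & outneighbors of $r$ among them\\ \hline
1  & 4, 5, 6, 8, 9, 12  & 8  & 6  & 12 & 8\\
2  & 1, 6, 7, 10, 12    & 12 & -- & -- & --\\
3  & 1, 2, 6, 7, 9, 10  & 9  & 2  & 7  & 9\\
4  & 2, 3, 7, 8, 11     & 7  & -- & -- & --\\
5  & 2, 3, 4, 8, 10, 11 & 10 & 4  & 8  & 10\\
6  & 4, 5, 9, 11, 12    & 11 & -- & -- & --\\ \hline
7  & 1, 5, 6, 11, 12    & 1  & 12 & 5  & 1, 6\\
8  & 2, 3, 6, 7, 12     & 3  & 7  & 6  & 2, 3\\
9  & 2, 4, 5, 7, 8      & 5  & 8  & 2  & 4, 5\\
10 & 1, 4, 6, 7, 8, 9   & 6  & 9  & 4  & 1, 6\\
11 & 1, 2, 3, 8, 9, 10  & 2  & 10 & 1  & 2, 3\\
12 & 3, 4, 5, 9, 10, 11 & 4  & 11 & 3  & 4, 5
\end{tabular}
\caption{The first two columns define the tournament $Q$ of~\cite{BS}, with classes $\{1,\dots,6\}$ and $\{7,\dots,12\}$. The other columns are used in the proof of Theorem~\ref{thm:uctwo}.}
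\label{tab:bs}
\end{table}

\begin{theorem}
\label{thm:uctwo}
There is a tournament of size 24 with two disjoint $\UC^2$-retentive sets.
\end{theorem}
\begin{proof}
Take the double of the tournament $Q$ in Table~\ref{tab:bs}, and let $Z$, $v\in Z_i$ and $W$ be as in~(D). The table gives a vertex $p\in Z_{3-i}\cap N^-(v)$ that dominates every vertex of $Z_i\cap N^-(v)$ except $r$, if a vertex $r$ is listed. In that case it also gives a vertex $q$ that covers $r$ in $Z\cap N^-(v)$. Since $r\in Z_i$ has no outneighbor in $W$, the vertex $q$ covers $r$ in $N^-(v)$. Hence $r\notin K(v)$.

Let $w\in W\cap K(v)$. By (D), the set $N^+[w]\cap K(v)$ is contained in $W\cup Z_i$. It avoids $r$, so $p$ dominates it. Either $p\in K(v)$, or $p$ is covered in $N^-(v)$ by a member of $K(v)$. In both cases $w$ is covered in $K(v)$. Thus $\UC^2(N^-(v))\subseteq Z$, and both $X$ and $Y$ are $\UC^2$-retentive.
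\end{proof}

\begin{corollary}
\label{cor:impossible}
No tournament solution refines $\UC$, has the strong superset property, and has the Schwartz property. Any two of these three conditions can be satisfied together.
\end{corollary}
\begin{proof}
The first two conditions give $S(T)=S(\UC(T))\subseteq\UC^2(T)$, so the third fails by Theorem~\ref{thm:uctwo}. The minimal covering set satisfies the first two conditions~\cite{Dutta}, and the top cycle satisfies the last two~\cite{BBFH}. By Theorem~\ref{thm:unique}, $\UC$ satisfies the first and the third.
\end{proof}

Next we consider solutions between the Banks set and $\UC$, defined in the spirit of the qualified subsets of Brandt~\cite{Stable}. A class $\F$ of tournaments is \emph{hereditary} if it is closed under isomorphism and under taking subtournaments. Let $\F$ be a hereditary class that contains all transitive tournaments. The solution \emph{generated} by $\F$ is defined as follows. A vertex $w$ belongs to $S_\F(T)$ if there is a set $F\subseteq N^+(w)$, with $F=\emptyset$ or $T[F]\in\F$, such that no vertex dominates $F\cup\{w\}$. The transitive tournaments generate the Banks set~\cite{Banks}, and the class of all tournaments generates $\UC$.

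A vertex set is \emph{$H$-free} if none of its subsets induces a copy of $H$. The next lemma extends the construction of Brandt et al.~\cite{Counter}, who treated transitive sets and two parts.

\begin{lemma}
\label{lem:threeparts}
For every tournament $H$ with at least two vertices, there is a tournament $Q$ with a vertex partition $(B_1,B_2,B_3)$ such that, for each $j$, every $H$-free subset of $V(Q)\setminus B_j$ is dominated by a vertex of $B_j$.
\end{lemma}
\begin{proof}
We first recall a standard fact. There is a constant $c$, depending only on $H$, such that for every $N\geq 2$ some tournament of size $N$ has no $H$-free set larger than $c\ln N$. To see this, let $h=|V(H)|$ and $s\geq h$. In a set of size $s$, take a maximal family of $h$-subsets that pairwise share at most one vertex. By maximality it has at least
\[
\binom{s}{h}\Big/\left(\binom{h}{2}\binom{s-2}{h-2}\right)=\binom{s}{2}\Big/\binom{h}{2}^2
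\]
members. In a uniformly random tournament these members induce copies of $H$ independently, each with probability at least $2^{-\binom h2}$. So the expected number of $H$-free sets of size $s$ is at most $N^se^{-\gamma s(s-1)}$, where $\gamma>0$ depends only on $H$. This is less than 1 when $s>1+\gamma^{-1}\ln N$, which proves the fact.

Let $n$ be large. We build $B_1,B_2,B_3$ in this order. The part $B_j$ has a vertex $(j,U,t)$ for every $H$-free subset $U$ of the union of the earlier parts and every $t\in\{1,\dots,n\}$. The empty set counts as $H$-free, so $|B_1|=n$. Among the vertices of earlier parts, $(j,U,t)$ dominates exactly those in $U$. Inside $B_j$ we use a tournament with no $H$-free set larger than $c\ln|B_j|$.

Let $N_j=|B_1\cup\dots\cup B_j|$, and let $s_j$ be the largest size of an $H$-free subset of this union. For $j=2,3$ we have
\[
|B_j|\leq n\,(N_{j-1}+1)^{s_{j-1}}\qquad\text{and}\qquad s_j\leq s_{j-1}+c\ln|B_j|.
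\]
Hence both $\ln N_j$ and $s_j$ are $O(\ln n)$, $O(\ln^2 n)$ and $O(\ln^4 n)$ for $j=1,2,3$, respectively. Fix $n$ such that $s_3^2<n$.

Let $F$ be an $H$-free set that avoids $B_j$, and let $U$ be the set of its vertices in earlier parts. Each of the $n$ vertices $(j,U,t)$ dominates $U$. The set $F\setminus U$ has at most $s_3$ vertices. Each of them lies in a later part, so it dominates at most $s_3$ vertices of $B_j$. Since $s_3^2<n$, some $(j,U,t)$ dominates $F\setminus U$ as well.
\end{proof}

\begin{theorem}
\label{thm:dichotomy}
Let $\F$ be a hereditary class that contains all transitive tournaments. Then $S_\F$ has the Schwartz property if and only if $\F$ is the class of all tournaments.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:unique}. For the other, let $H_0\notin\F$, and let $H$ be a tournament that contains two disjoint copies of $H_0$. Take $Q$ from Lemma~\ref{lem:threeparts}, and let $T$ be the double of $Q[B_1\cup B_2]$ with classes $B_1$ and $B_2$.

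Let $Z$, $v\in Z_i$ and $W$ be as in (D). Let $w\in W$, and let $F\subseteq N^+(w)\cap N^-(v)$ be empty or induce a member of $\F$. By (D), $F\subseteq W\cup Z_i$. Since $F$ is $H_0$-free, the set $(F\cap Z_i)\cup\{v\}$ is $H$-free. It is therefore dominated by some $p\in Z_{3-i}$. Then $p\in N^-(v)$, and $p$ dominates $W$ by (D). So $p$ dominates $F\cup\{w\}$.

Hence $w\notin S_\F(N^-(v))$. It follows that $X$ and $Y$ are disjoint $S_\F$-retentive sets.
\end{proof}

Finally, we return to the tournament equilibrium set.

\begin{theorem}
\label{thm:yangfalse}
Statements (Y1), (Y2) and (Y3) are false.
\end{theorem}
\begin{proof}
Take $Q$ from Lemma~\ref{lem:threeparts}, with $H$ the directed triangle. Then the $H$-free sets are the transitive sets. Obtain $T$ from $Q$ by adding vertices $r_1\succ r_2\succ r_3\succ r_1$, where the inneighbors of $r_j$ in $Q$ are exactly the vertices of $B_j$. Each $r_j$ is the captain of the next one. So these three vertices form a directed cycle of captain arcs and a minimal $\tau$-retentive set.

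Let $G$ be either $T$ or $T-r_3$. For a transitive set $\sigma\subseteq V(Q)$, possibly empty, let $D(\sigma)$ be the set of vertices of $G$ that dominate $\sigma$.

\smallskip
\textbf{Claim.} If $D(\sigma)$ contains at most two of $r_1,r_2,r_3$, then $\tau(D(\sigma))\subseteq V(Q)$.

We use induction on $|D(\sigma)|$, and we may assume that $D(\sigma)\not\subseteq V(Q)$. Whenever $r_j\in D(\sigma)$, the set $\sigma$ avoids $B_j$. Then $D(\sigma)$ contains a vertex of $B_j$, which dominates $r_j$. So $D(\sigma)\cap V(Q)$ is nonempty, and every $r_j\in D(\sigma)$ has an inneighbor in $D(\sigma)$.

For $v\in D(\sigma)\cap V(Q)$, the set $\sigma\cup\{v\}$ is transitive, and the inneighbors of $v$ in $D(\sigma)$ form the smaller set $D(\sigma\cup\{v\})$. By induction, $D(\sigma)\cap V(Q)$ is $\tau$-retentive in $G[D(\sigma)]$. Hence a minimal $\tau$-retentive set $R$ of $G[D(\sigma)]$ is either contained in $V(Q)$ or disjoint from it. In the second case $|R|\leq 2$, so some $r_j\in R$ has no inneighbor in $R$. But $r_j$ has inneighbors in $D(\sigma)$, and $R$ must contain those that $\tau$ selects; a contradiction. This proves the claim.

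\smallskip
Apply the claim with $G=T$ and $\sigma=\{v\}$ for each $v\in V(Q)$. It shows that $V(Q)$ is $\tau$-retentive in $T$. So $T$ has a second minimal $\tau$-retentive set, which refutes (Y1) and (Y2). Next apply it with $G=T-r_3$ and $\sigma=\emptyset$. It shows that $r_1\notin\tau(G)$, although $r_1$ is the captain of $r_2$ in $G$. This refutes (Y3).
\end{proof}

\section{Conclusion}

Our results can be summarized as follows. (1) The uniqueness that Schwartz conjectured for $\tau$ holds in every tournament when the best inneighbors are chosen by the uncovered set. (2) It fails for every refinement of $\UC$ with the strong superset property, and for every solution $S_\F$ other than $\UC$. (3) The tournaments induced by minimal $\UC$-retentive sets are characterized by a connectivity condition involving captain arcs. (4) Yang's three conjectures fail for $\tau$ and hold for $\UC$.

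We leave two questions open. First, we do not know whether the second step in Theorem~\ref{thm:twostep} is ever needed.

\begin{question}
Does every vertex outside $\rho(T)$ have a challenger in $\rho(T)$?
\end{question}

Second, the violations in the remark after Corollary~\ref{cor:rho} are caused by an arc between two vertices outside the set $C$. Dutta~\cite{Dutta} removed a similar defect of $\UC$ by testing outside vertices one at a time. In the same way, call a nonempty set $R$ \emph{vertexwise retentive} if it is $\UC$-retentive in $T[R\cup\{a\}]$ for every $a\notin R$.

\begin{question}
Do every two vertexwise retentive sets of a tournament intersect?
\end{question}

\end{document}
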